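# Voltage control of DC networks with unknown ZIP-loads: a short stability proof from one energy balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the passivity and stability theorem of Cucuzzella, Kosaraju and Scherpen for DC networks with ZIP-loads, that is, loads with constant impedance (Z), current (I) and power (P) components. The hypotheses are unchanged: the controller knows the filter resistances and inductances and an upper bound on each P component, and the state space is the set of states with positive voltages. One substitution turns the closed loop into an RLC circuit with a monotone load. A single energy balance, applied to the velocity and to the error, then gives passivity and a strict Lyapunov function, without Brayton–Moser theory or an invariance principle. The same function shows that the equilibrium attracts every state with positive voltages if and only if the power bound is strict at every node.

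*Key words:* DC networks, constant power loads, passivity, strict Lyapunov functions.

## 1 Introduction

A resistive load draws more current when its voltage rises, and so it damps the network that feeds it. A constant power load does the opposite, and it can destabilize a Direct-Current (DC) network. The ZIP model combines these two behaviors with a constant current demand. Since its coefficients are seldom known, one wants a voltage controller that needs little information about them.

Cucuzzella, Kosaraju and Scherpen [1] designed a controller whose only information about the loads is an upper bound on their P components. Their main result [1, Theorem 3] says that the closed loop is passive and that the desired equilibrium is asymptotically stable. Our purpose is to prove it by an elementary argument.

### 1.1 Literature review

Earlier energy-based analyses of ZIP-loads, such as [2,3], assume inequalities linking the load coefficients to the operating voltage. The proof in [1] avoids these assumptions in four stages. It constructs a family of Brayton–Moser gradient descriptions, selects a member whose structure matrix has negative semidefinite symmetric part, shapes the resulting storage function, and applies LaSalle's invariance principle. Later publications on this problem by the same authors are [4,5].

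Ferguson, Cucuzzella and Scherpen [6,7] use port-Hamiltonian designs to obtain exponential stability and local input-to-state stability. The region of attraction in [7] can be enlarged by tuning the gains, and global results are given there for non-ideal P-loads. We did not have the full texts of [4–7], so our step-by-step comparison (Remark 2) is with [1] and with its natural abridgement.

The tools used below are classical. Absorbing a nonlinear damping term into a state variable is Liénard's substitution [8]. Feeding back the derivative of $1/V$ to offset a P-load is known as loop cancellation [9]. The energy of the velocity is Krasovskii's function, and the energy of the error is used for circuits with monotone resistors in [10]. That one constant quadratic form can serve both purposes is shown in general in [11, Theorems 2.9 and 2.17]. Adding the energies of a solution and of its derivative is also a familiar device for damped wave equations.

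### 1.2 Main contributions

The controller, the storage function $S_d$ and the passivity and asymptotic stability assertions are due to [1]. This paper contributes the following.

1. *A shorter proof.* After Liénard's substitution, the velocity and the error satisfy linear equations of the same form. One three-term energy computation therefore proves both parts of the theorem (Theorem 1).
2. *The region of attraction.* For ideal P-loads and an unconstrained input, the equilibrium attracts all states with positive voltages exactly when every power bound is strict (Theorem 2). No gain has to be large.

### 1.3 Organization of the paper

Section 2 contains the energy balance, and Section 3 describes the network and the controller. Section 4 makes the substitution, and Section 5 proves the theorems. Section 6 works out an example, and Section 7 concludes.

### 1.4 Notation

For a vector $v$, the diagonal matrix with entries $v_i$ is written $[v]$. Inequalities between symmetric matrices refer to the semidefinite order, and $\|v\|_M^2:=v^\top Mv$. A system is *passive* with storage function $S\ge0$ and supply rate $s$ if $\dot S\le s$ along its solutions. Inputs are taken to be continuous. For locally integrable inputs, the same identities hold almost everywhere.

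## 2 Energy balance of a linear circuit

Let $K,C_s\in\mathbb R^{n\times n}$ and $L_t,R_t\in\mathbb R^{m\times m}$ be symmetric positive definite, and let $\mathcal B\in\mathbb R^{n\times m}$. Define

$$H(a,b,c):=\tfrac12\|a\|_{K^{-1}}^2+\tfrac12\|b\|_{L_t}^2+\tfrac12\|c\|_{C_s}^2 .$$

**Proposition 1** (Energy balance). *Suppose that*

$$\dot a=-Kc,\qquad L_t\dot b=-R_tb-\mathcal B^\top c,\qquad C_s\dot c=a+\mathcal Bb-Gc+w, \tag{1}$$

*where the symmetric matrix $G$ and the vector $w$ may depend on time. Then*

$$\dot H=-\|b\|_{R_t}^2-\|c\|_G^2+w^\top c .$$

**Proof.** We have

$$\dot H=-a^\top c+b^\top(-R_tb-\mathcal B^\top c)+c^\top(a+\mathcal Bb-Gc+w),$$

and the terms containing $a$ or $\mathcal B$ cancel. ∎

## 3 DC power network

### 3.1 Model

The network of [1] has $n$ generation units and $m$ lines, with incidence matrix $\mathcal B$. The generated currents $I_s\in\mathbb R^n$, line currents $I_t\in\mathbb R^m$ and voltages $V\in\mathbb R^n$ obey

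$$
\begin{aligned}
L_s\dot I_s&=-R_sI_s-V+u,\\
L_t\dot I_t&=-R_tI_t-\mathcal B^\top V,\\
C_s\dot V&=I_s+\mathcal BI_t-I_l(V).
\end{aligned}\tag{2}
$$

Here $u\in\mathbb R^n$ is the control input, and $L_s,R_s,C_s,L_t,R_t$ are positive definite diagonal matrices. The loads draw the currents

$$I_l(V)=YV+I_l^*+[V]^{-1}P_l^*,$$

where $I_l^*,P_l^*\in\mathbb R^n_{\ge0}$ and the diagonal matrix $Y\ge0$ are constant. The matrix $Y$, written $Z_l^{*-1}$ in [1], may be zero. The state $x=(I_s,I_t,V)$ ranges over

$$\mathcal X:=\{(I_s,I_t,V): V_i>0\text{ for all }i\}.$$

By (2), $\dot I_t$ and $\dot V$ are smooth functions of $x$ that do not involve $u$. We regard them as such throughout.

### 3.2 Problem formulation

**Objective 1** (Voltage regulation). *Given $V^*\in\mathbb R^n_{>0}$, drive $\tilde V:=V-V^*$ to zero.*

The only state with $\tilde V=0$, $\dot I_t=0$ and $\dot V=0$ is $\bar x=(\bar I_s,\bar I_t,V^*)$, where

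$$\bar I_t=-R_t^{-1}\mathcal B^\top V^*,\qquad \bar I_s=I_l(V^*)-\mathcal B\bar I_t .$$

**Assumption 1** (Available information). *The controller knows $R_s$, $L_s$ and a vector $\pi$ with $\pi_i\ge P_{li}^*$ for all $i$.*

The control law of [1] is

$$u=R_sI_s+V^*-L_sK_1\tilde V-L_s\big([\pi][V]^{-2}+K_2\big)\dot V+L_s\mu, \tag{3}$$

where $K_1\ge0$ and $K_2>0$ are symmetric, not necessarily diagonal, and $\mu$ is an external input. With $K:=K_1+L_s^{-1}>0$, the storage function of [1] is

$$S_d(x)=\tfrac12\|\tilde V\|_K^2+\tfrac12\|\dot I_t\|_{L_t}^2+\tfrac12\|\dot V\|_{C_s}^2 . \tag{4}$$

It vanishes at $\bar x$ and is positive elsewhere in $\mathcal X$.

## 4 An equivalent circuit with a monotone load

The damping term in (3) is a total derivative. We absorb it by adding the same current to the source and to the load:

$$J:=I_s+K_2V-[V]^{-1}\pi,\qquad h(V):=I_l(V)+K_2V-[V]^{-1}\pi .$$

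In the coordinates $(J,I_t,V)$, the closed loop (2), (3) reads

$$\dot J=-K\tilde V+\mu,\qquad L_t\dot I_t=-R_tI_t-\mathcal B^\top V,\qquad C_s\dot V=J+\mathcal BI_t-h(V). \tag{5}$$

For $\mu=0$, its only equilibrium is $(\bar J,\bar I_t,V^*)$, where $\bar J$ is the value of $J$ at $\bar x$.

Put $d:=\pi-P_l^*$, which has nonnegative entries by Assumption 1. Then

$$h(V)=(Y+K_2)V+I_l^*-[V]^{-1}d, \tag{6}$$

so the constant power load has become a constant power *source*. For $V,V'\in\mathbb R^n_{>0}$ it follows that

$$h(V)-h(V')=G(V,V')(V-V'),\qquad G(V,V'):=Y+K_2+[d][V]^{-1}[V']^{-1}\ge K_2 . \tag{7}$$

In particular, the Jacobian of $h$ at $V$ is $G(V,V)$.

## 5 Passivity and robust stability

### 5.1 The main theorem

**Theorem 1** (Closed-loop stability; cf. [1, Theorem 3]). *Let Assumption 1 hold, and let $K_1\ge0$, $K_2>0$ and $V^*\in\mathbb R^n_{>0}$.*

*(i) The closed loop (2), (3) is passive on $\mathcal X$, with storage function $S_d$ and supply rate $\mu^\top\dot V$.*

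*(ii) For $\mu=0$, the equilibrium $\bar x$ is asymptotically stable, and every solution that remains in $\mathcal X$ for all $t\ge0$ converges to it.*

**Proof.** *Part (i).* Differentiate the last two equations of (5) and insert the first. This shows that $(-K\tilde V,\dot I_t,\dot V)$ solves (1) with $G=G(V,V)$ and $w=\mu$. The energy $H$ of this triple is $S_d$, so Proposition 1 gives

$$\dot S_d=-\|\dot I_t\|_{R_t}^2-\|\dot V\|_{G(V,V)}^2+\mu^\top\dot V\le\mu^\top\dot V. \tag{8}$$

*Part (ii).* Subtract the equilibrium equations from (5). By (7), the error $(J-\bar J,\,I_t-\bar I_t,\,\tilde V)$ solves (1) with $G=G(V,V^*)$ and $w=0$. Call its energy $W$. Proposition 1 gives $\dot W\le-\|\tilde V\|_{K_2}^2$. Hence $U:=S_d+W$ satisfies

$$\dot U\le-\|\tilde V\|_{K_2}^2-\|\dot I_t\|_{R_t}^2-\|\dot V\|_{K_2}^2\le-\gamma S_d \tag{9}$$

for a constant $\gamma>0$, by termwise comparison with (4). Thus $U(\bar x)=0$, while $U>0$ and $\dot U<0$ on $\mathcal X\setminus\{\bar x\}$. These are the hypotheses of Lyapunov's theorem [12, Theorem 4.1], so $\bar x$ is asymptotically stable.

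Now let a solution remain in $\mathcal X$ for all $t\ge0$. Along it, $S_d$ is nonincreasing by (8) and integrable by (9), so $S_d\to0$. Therefore $\tilde V$, $\dot I_t$ and $\dot V$ tend to zero, and the last two lines of (2) give $I_t\to\bar I_t$ and $I_s\to\bar I_s$. ∎

**Remark 1** (The passifying input alone). The proof of (8) remains valid for $K_1=K_2=0$ and $V^*=0$. In that case (3) is the passifying input of [1], and (4) is the function $\mathcal P_A$ of that paper. So (8) also proves the passivity property [1, Theorem 2(ii)].

**Remark 2** (What has been simplified). None of the four stages listed in Subsection 1.1 is used. One could abridge [1] by differentiating (4) directly, but the invariance principle would still be used, because $\tilde V$ is not among the dissipated quantities in (8). The usual alternative is to add a cross term, bound the extra terms it produces, and choose its weight small enough. Here the missing dissipation comes from the identity already proved, with no new estimate.

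There is also a gain in scope. Large sublevel sets of $S_d$ are not compact in $\mathcal X$: on states with $\dot I_t=0$ and $\dot V=0$, the function $S_d$ stays bounded as a voltage tends to zero. The abridged argument therefore does not show that voltages stay positive far from $\bar x$. The function $U$ does so when the power bounds are strict, as we show next.

### 5.2 Region of attraction

In [1] the equilibrium is called asymptotically stable "in $\mathcal X$". Theorem 1 proves this in Lyapunov's sense, together with convergence of all trajectories that stay in $\mathcal X$. The phrase could also be read as saying that every initial state in $\mathcal X$ is attracted. That reading can fail under Assumption 1 alone, and the next theorem says exactly when it holds.

**Theorem 2** (Attraction of all of $\mathcal X$). *Under the hypotheses of Theorem 1, let $\mu=0$.*

*(i) If $\pi_i>P_{li}^*$ for all $i$, every solution starting in $\mathcal X$ remains there for all $t\ge0$ and converges to $\bar x$.*

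*(ii) If $\pi_i=P_{li}^*$ for some $i$, there is a solution starting in $\mathcal X$ along which $V_i$ tends to zero in finite time.*

**Proof.** *Part (i).* On the maximal forward interval of existence, $U$ is nonincreasing, so $J$, $I_t$, $V$ and $\dot V$ are bounded. By (5) and (6), so is

$$[V]^{-1}d=C_s\dot V-J-\mathcal BI_t+(Y+K_2)V+I_l^* .$$

Since every $d_i$ is positive, every $V_i$ is bounded away from zero. Then $I_s=J-K_2V+[V]^{-1}\pi$ is bounded too. The solution thus stays in a compact subset of $\mathcal X$, so it exists for all $t\ge0$. It converges by Theorem 1(ii).

*Part (ii).* If $d_i=0$, then (6) has no term in $1/V_i$, and (5) extends smoothly across $V_i=0$. Take a solution of the extended system with $V_i(0)=0$, with $V_j(0)>0$ for $j\ne i$, and with $J_i(0)$ so negative that $\dot V_i(0)<0$. All its voltages are positive on some interval $[-\varepsilon,0)$. On that interval it defines a solution of (2), (3) in $\mathcal X$, and $V_i(t)\to0$ as $t\uparrow0$. ∎

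**Remark 3** (Exponential rate). For $\mu=0$, equations (5) and (7) give

$$I_t-\bar I_t=-R_t^{-1}(L_t\dot I_t+\mathcal B^\top\tilde V),\qquad J-\bar J=C_s\dot V-\mathcal B(I_t-\bar I_t)+G(V,V^*)\tilde V .$$

Along a solution converging to $\bar x$, the voltages are bounded away from zero, so $G(V,V^*)$ is bounded. Hence $U\le\kappa S_d$, where $\kappa$ depends on the solution only through that lower bound. By (9), $U(t)\le U(0)\exp(-\gamma t/\kappa)$. The convergence of $(J,I_t,V)$, and hence of $x$, is therefore exponential.

## 6 Illustrative example

Consider one node and no lines, in normalized units, with

$$L_s=C_s=V^*=P_l^*=1,\qquad Y=I_l^*=K_1=0,\qquad K_2=2,\qquad \mu=0 .$$

By (5), the voltage satisfies

$$\ddot V+\big(2+d/V^2\big)\dot V+V-1=0,\qquad d=\pi-1 .$$

Start from $V(0)=1$ and $I_s(0)=-2$, so that $\dot V(0)=-3$.

If $d=0$, then $V(t)=1-3t\exp(-t)$, which reaches zero before $t=1$. The voltage collapses although Assumption 1 holds.

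If $d>0$, both $S_d$ and $W$ start at $9/2$ and do not increase. Hence $|\dot V|\le3$ and $|J-\bar J|\le3$, and

$$(1-V)(2+d/V)=\dot V-(J-\bar J)\le6 .$$

It follows that $V(t)\ge d/(6+d)$ for all $t\ge0$. Any positive margin in the power bound prevents the collapse.

## 7 Conclusions and future works

After one substitution, the controller of [1] is seen to replace each constant power load by a source of nonnegative constant power. The energy of the velocity of this circuit proves passivity, and adding the energy of the error proves asymptotic stability. When all power bounds are strict, the same sum keeps the voltages away from zero.

These results assume constant load coefficients, exact values of $R_s$, $L_s$ and $\dot V$, and an unconstrained input. It would be useful to know how much of the region of attraction survives input saturation and errors in the estimate of $\dot V$.
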